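# A Sharp Threshold in δ for View Privacy in Multi-armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies $N$-armed Bernoulli bandits with a known horizon $T$ under $(\epsilon,\delta)$-view privacy, which asks the action sequence to be differentially private with respect to the list of observed rewards. Fix $N$ and $\epsilon>0$, let $\delta=T^{-\beta}$, and consider instances with means in $(0,1)$ and a unique best arm. We prove that the non-private Lai–Robbins regret is attainable on all of them if and only if $\beta\le N-1$. For two arms, we find the optimal coefficient of $\log T$ for every $\beta$. We also determine the minimax regret up to universal constants. For $2\le N\le T$, $\epsilon\le1$ and $\delta\le1/T$, it is
$$\Theta\Big(\min\Big\{T,\ \sqrt{NTL},\ \sqrt{NT}+\frac N\epsilon\log\Big(2+\frac{\epsilon\sqrt{TL}}N\Big)\Big\}\Big),\qquad L=\min\{T,\log(1/\delta)\}.$$
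The last term is only doubly logarithmic in $1/\delta$.

**Keywords:** Multi-armed bandits, differential privacy, regret lower bound, asymptotic optimality

## 1. Introduction

In a multi-armed bandit (MAB) problem, a player repeatedly pulls one of $N$ arms and observes a random reward. When the rewards are the responses of users, later actions can reveal them. Basu et al. (2019) therefore require the probability of each action sequence to be insensitive to any one observed reward. The price of this pure ($\delta=0$) requirement is known: the optimal coefficient of $\log T$ in the regret rises from the Lai–Robbins constant $C_0$ to a constant $C_\epsilon$ (Azize et al., 2025).

Wang and Zhu (2024) ask how much of this price remains when $\delta>0$. They obtain a privacy term of order
$$\frac N\epsilon\log\frac{(e^\epsilon-1)T+\delta T}{(e^\epsilon-1)+\delta T},\tag{1}$$
which grows like $\log T$ whenever $\delta$ is polynomially small. Their lower bound uses a new definition, in which the rewards come from a bandit instance and may be revised depending on the actions. The direct extension of the pure definition just adds $\delta$, and is called view privacy (Azize and Basu, 2024).

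We determine how far (1) can be improved under this direct extension. In the first two results, $N$ and $\epsilon>0$ are fixed, $\delta=T^{-\beta}$, and the instances are Bernoulli with interior means and a unique best arm.

- **A sharp threshold.** The coefficient $C_0$ is attainable on all instances exactly when $\beta\le N-1$. Thus each extra arm lets $\delta$ shrink by a factor $T$ at no first-order cost.
- **The exact coefficient for two arms.** Among policies with subpolynomial regret on every instance, it is $\min\{C_\epsilon,\ C_0+(\beta-1)_+\min\{C_0,C_\epsilon-C_0\}\}$. For more arms, our upper and lower bounds differ by at most a shift of one in $\beta$.
- **The minimax regret.** For $\epsilon\le1$ and $\delta\le1/T$, our bounds match up to universal constants. For example, if $N=2$, $\epsilon=T^{-1/2}$ and $\delta=1/T$, the minimax regret is $\Theta(\sqrt T\log\log T)$, while (1) has order $\sqrt T\log T$.

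The threshold has a simple explanation. A fixed reward list is unlikely to look correlated with randomly placed pulls. Once a player has seen a correlation whose probability is below $\delta$ on every fixed list, view privacy stops constraining it. The Lai–Robbins exploration of one suboptimal arm produces a correlation of probability about $1/T$, and there are $N-1$ such arms. Our lower bound shows that a smaller $\delta$ forces more exploration.

## 2. Related Work

Mishra and Thakurta (2015) initiate the study of private stochastic bandits. For $\delta=0$, Shariff and Sheffet (2018) and Sajed and Sheffet (2019) show that the privacy term has order $N\log T/\epsilon$. Azize et al. (2025) prove the lower bound $C_\epsilon$ and match it up to a factor arbitrarily close to one.

Azize and Basu (2024) distinguish view privacy from table privacy, which protects a user's potential rewards for all arms. They show that the two agree for $\delta=0$ and that table privacy is strictly stronger in general. Their conversion from view privacy multiplies $\delta$ by $N^T$, so it transfers no lower bound when $\delta$ is polynomially small. Luu (2026) proves a minimax lower bound of order $\min\{T,\sqrt{NT}+N/\epsilon\}$ under table privacy with $\epsilon\le1$ and $\delta\le1/(100T)$, and reports a sharper rate for $\delta=0$ due to Dewasurendra. We claim no novelty for $\delta=0$.

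Our instance-dependent lower bound applies the random revision of Wang and Zhu (2024) one round at a time, together with the double change of environment of Azize et al. (2025). The new step charges each violation of pure privacy to an instance whose arms are identical.

Our algorithms use randomization tests, which go back to Fisher, and amplification by subsampling (Balle et al., 2018). Luu (2026) also spreads rare explorations among pulls of an incumbent arm, and attains $C_0$ under joint privacy. There the protected user's action is hidden, whereas here all actions are public.

## 3. Model Setting

### 3.1 Multi-armed Bandit Problems

An instance is a vector $\mu\in[0,1]^N$ of Bernoulli means. In the analysis, arm 1 is optimal, $\Delta_i=\mu_1-\mu_i$, and $\bar\Delta=\frac1N\sum_i\Delta_i$. Let $N_i(t)$ count the pulls of arm $i$ up to time $t$. The regret is $Reg(T)=\sum_i\Delta_i\mathbb E[N_i(T)]$.

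A policy may be randomized and may know $T$. Write $\pi(a|r)$ for the probability that it plays $a\in[N]^T$ when round $t$ pays $r_t\in\{0,1\}$, whichever arm is pulled. On instance $\mu$, the pair $(a,r)$ has probability $P_\mu(r|a)\pi(a|r)$, where $P_\mu(\cdot|a)=\bigotimes_t\mathrm{Ber}(\mu_{a_t})$.

An instance is *regular* if its means lie in $(0,1)$ and its best arm is unique. A family of policies, one for each $T$, is *consistent* if $Reg(T)\le T^{o(1)}$ on every regular instance.

Let $\mathrm{kl}$ be the Bernoulli relative entropy. Following Azize et al. (2025), for $p\le q$ put
$$d_\epsilon(p,q)=\min_{z\in[p,q]}\{\epsilon(z-p)+\mathrm{kl}(z,q)\}.$$
For a regular instance and $i\ge2$, let $k_i=\mathrm{kl}(\mu_i,\mu_1)$, $d_i=d_\epsilon(\mu_i,\mu_1)$ and $g_i=k_i-d_i\ge0$. Define
$$C_0=\sum_{i\ge2}\frac{\Delta_i}{k_i},\qquad C_\epsilon=\sum_{i\ge2}\frac{\Delta_i}{d_i},\qquad\rho=\min_{i\ge2}\frac{\Delta_i}{k_i},$$
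$$U_\beta=\min\big\{C_\epsilon,\ C_0+(\beta-N+1)_+\min\{\rho,\ C_\epsilon-C_0\}\big\}.$$
By convexity in $z$, we have $g_i>0$ exactly when $\log\frac{\mu_1(1-\mu_i)}{\mu_i(1-\mu_1)}>\epsilon$. Hence every $\epsilon>0$ admits instances with $C_\epsilon>C_0$. Throughout, $\ell=\log T$.

### 3.2 View Privacy in Multi-armed Bandits

Let $r^{\oplus t}$ be the list $r$ with its $t$-th entry flipped.

**Definition 1 (Azize and Basu, 2024)** *A policy is $(\epsilon,\delta)$-view private if $\pi(S|r)\le e^\epsilon\pi(S|r^{\oplus t})+\delta$ for all $r\in\{0,1\}^T$, $t\le T$ and $S\subseteq[N]^T$.*

Define the *violation* $v_t(a,r)=(\pi(a|r)-e^\epsilon\pi(a|r^{\oplus t}))_+$. A view private policy satisfies
$$\pi(a|r)\le e^\epsilon\pi(a|r^{\oplus t})+v_t(a,r),\qquad\sum_av_t(a,r)\le\delta.\tag{2}$$
Its restriction to an initial segment of rounds is also view private.

Besides standard concentration inequalities and the Laplace mechanism, we use two known results.

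**Fact 1 (Sajed and Sheffet, 2019)** *For fixed $\epsilon>0$, the policy DP-SE is $(\epsilon,0)$-view private and has regret $O(\log T)$ on each regular instance.*

**Fact 2 (Auer et al., 2002; Audibert and Bubeck, 2009)** *For $2\le N\le T$, the non-private minimax regret over Bernoulli instances is $\Theta(\sqrt{NT})$, and the policy MOSS attains this order.*

## 4. Regret Lower Bounds

Group privacy does not apply directly, because the rewards we want to change depend on the actions. We work with (2) instead. Its second inequality can be averaged over any law of $r$ that does not depend on $a$.

### 4.1 Instance-dependent Case

**Theorem 2** *Fix $N\ge2$ and $\epsilon,\beta>0$. For a consistent family of $(\epsilon,T^{-\beta})$-view private policies and a regular instance, let $C=\liminf_TReg(T)/\log T$. Then:*

*(a) $C\ge\min\{C_\epsilon,\ C_0+(\beta-N)_+\rho\}$;*

*(b) if $\beta>N-1$ and $C_\epsilon>C_0$, then $C>C_0$;*

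*(c) if $N=2$, then $C\ge U_\beta$.*

All three parts come from one lemma.

**Lemma 3** *In the setting of Theorem 2, fix $i\ge2$, $u\in(0,1]$ and $\eta,K>0$. Let $m=m(T)$ be an integer in $[0,T^u]$. Let $E$ be the event that $\sum_{j\ge2}N_j(T^u)\le K\ell$ and*
$$\sum_{j\ge2}k_jN_j(T^u)-g_iN_i(t)+\log t\le(\beta-\eta)\ell\quad\text{for all }1\le t\le m,\tag{A}$$
$$k_iN_i(T^u)-g_iN_i(m)\le(u-\eta)\ell.\tag{B}$$
*Then $\Pr_\mu[E]\to0$.*

**Proof** Keep only the first $H=\lfloor T^u\rfloor$ rounds, and regard $E$ as a set of action sequences. Let $z$ attain the minimum defining $d_i$. Take independent variables $X_{j,n}\sim\mathrm{Ber}(\mu_j)$. Independently for each $n$, couple $X_{i,n}$ with a variable $Y_n\sim\mathrm{Ber}(z)$ so that $Y_n\ge X_{i,n}$.

Fix $a\in[N]^H$. Let $R_t$ be the list in which the $n$-th pull of arm $j$ pays $X_{j,n}$, except that the pulls of arm $i$ up to round $t$ pay $Y_n$. Let $Q_t$ be its law, and let $F_t$ count the entries in which $R_t$ and $R_0$ differ. Applying (2) at each changed entry gives
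$$\pi(a|R_0)\le e^{\epsilon F_m}\pi(a|R_m)+\sum_{t=1}^me^{\epsilon F_{t-1}}v_t(a,R_{t-1}).\tag{3}$$

Let $\mathcal G$ be the event that the first $K\ell$ partial sums of $Y$, and of each $X_j$ with $j\ge2$, are within $\ell^{2/3}$ of their means. Hoeffding's inequality gives $\Pr[\mathcal G]\to1$. For every value of $X$, we have $\sum_a\pi(a|R_0)=1$. Therefore
$$\Pr\nolimits_\mu[E]\le o(1)+\sum_{a\in E}\mathbb E[\mathbb I_{\mathcal G}\,\pi(a|R_0)].$$
We bound the contributions of the two parts of (3).

*The violations.* Let $\nu=\mathrm{Ber}(\mu_1)^{\otimes H}$. On $\mathcal G$, uniformly in $a\in E$ and $t$,
$$\log\frac{e^{\epsilon F_t}Q_t(R_t)}{\nu(R_t)}=\sum_{j\ge2}k_jN_j(H)-g_iN_i(t)+o(\ell).$$
Indeed, up to a total error $O(\ell^{2/3})$, an unrevised pull of arm $j\ge2$ contributes $k_j$, and a revised pull contributes $\epsilon(z-\mu_i)+\mathrm{kl}(z,\mu_1)=d_i$. Pulls of arm 1 contribute nothing. By (A), and since $N_i(t)-N_i(t-1)\le1$,
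$$\mathbb E\big[\mathbb I_{\mathcal G}\,e^{\epsilon F_{t-1}}v_t(a,R_{t-1})\big]\le\frac{T^{\beta-\eta+o(1)}}t\sum_r\nu(r)v_t(a,r).$$
The law $\nu$ does not depend on $a$. By (2), the sum over $a\in E$ and $t\le m$ is at most $T^{-\eta+o(1)}$.

*The first term.* Obtain $\mu'$ from $\mu$ by raising $\mu_i$ to $\mu_1+\zeta<1$. The same calculation gives, on $\mathcal G$,
$$\log\frac{e^{\epsilon F_m}Q_m(R_m)}{P_{\mu'}(R_m|a)}\le k_iN_i(H)-g_iN_i(m)+O(\zeta\ell)+o(\ell).$$
For a small fixed $\zeta>0$, (B) bounds this by $(u-\eta/2)\ell$. So the first term contributes at most $T^{u-\eta/2}\Pr_{\mu'}[E]$. On $E$, the regret incurred under $\mu'$ is at least $\zeta(H-K\ell)$. Consistency gives $\Pr_{\mu'}[E]\le T^{-u+o(1)}$, so this contribution also vanishes. ■

**Proof of Theorem 2** Put $y_i=k_iN_i(T)/\ell$ and $W=\sum_{i\ge2}\Delta_iy_i/k_i$, so that $Reg(T)=\ell\,\mathbb E[W]$. It suffices to prove each bound for $W$, up to $O(\eta)$ and with probability tending to one.

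Choose $K$ with $K\min_{i\ge2}\Delta_i>C_\epsilon$. If there are more than $K\ell$ suboptimal pulls, then $W>C_\epsilon$. We may therefore assume that there are at most $K\ell$. We use Lemma 3 finitely many times, in the form "if (A) holds, then (B) fails". For $m=0$, condition (A) is empty, so
$$k_iN_i(T^u)\ge(u-\eta)\ell.\tag{4}$$
In particular, $y_i\ge1-\eta$. Hence
$$W\ge C_0+\rho\Big(\sum_{j\ge2}y_j-N+1\Big)_+-O(\eta).\tag{5}$$

(a) If $\sum_jy_j>\beta-1-\eta$, use (5). Otherwise (A) holds with $(u,m)=(1,T)$ for every $i$. Then $d_iN_i(T)\ge(1-\eta)\ell$, so $W\ge(1-\eta)C_\epsilon$.

(b) Let $s=\min\{1,(\beta-N+1)/2\}$. If $\sum_jy_j>\beta-s-\eta$, then (5) gives $W\ge C_0+s\rho-O(\eta)$. Otherwise (A) holds with $(u,m)=(1,\lfloor T^s\rfloor)$. The failure of (B), together with (4) for $u=s$, gives $y_i\ge1+sg_i/k_i-O(\eta)$ for every $i$. Some $g_i$ is positive, which proves (b).

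(c) By (a), we may assume $\beta>1$. Drop the subscript 2 from $y,k,d,g$, and take $1/\eta$ to be an integer. On the grid $\{0,\eta,\dots,1\}$, put $m_0=0$ and $m_s=\lfloor T^s\rfloor$ for $s>0$.

Let $s$ be the largest grid point for which (A) holds with $(u,m)=(1,m_s)$. If $s>0$, it also holds with $(s,m_s)$. Consequently,
$$dN_2(m_s)\ge(s-\eta)\ell,\qquad y\ge1-\eta+gN_2(m_s)/\ell.$$
If $s<1$, then (A) with $u=1$ fails at some $t\in(m_s,T^{s+\eta}]$, which gives
$$y\ge\beta-s-2\eta+gN_2(m_s)/\ell.$$
Up to $O(\eta)$, we thus have $y\ge1+g/d$ when $s=1$, and $y\ge sg/d+\max\{1,\beta-s\}$ otherwise. The last expression is linear on $[0,\min\{1,\beta-1\}]$ and nondecreasing afterwards. In all cases,
$$y\ge\min\{\beta,\ 1+\min\{1,\beta-1\}\,g/d\}-O(\eta).$$
Finally, $W=C_0y$, $\rho=C_0$ and $C_0g/d=C_\epsilon-C_0$. ■

### 4.2 Minimax Case

Here and in Section 7, let $L=\min\{T,\log(1/\delta)\}$, $x=\epsilon\sqrt{TL}/N$ and
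$$\Phi=\min\Big\{T,\ \sqrt{NTL},\ \sqrt{NT}+\frac N\epsilon\log(2+x)\Big\},$$
with the convention $1/0=\infty$.

**Theorem 4** *Let $2\le N\le T$, $0\le\epsilon\le1$ and $0\le\delta\le1/T$. Every $(\epsilon,\delta)$-view private policy has regret $\Omega(\Phi)$ on some Bernoulli instance, with a universal constant.*

Now let $\nu$ be uniform on $\{0,1\}^T$. Put $w_i(a,r)=\sum_{t:a_t=i}v_t(a,r)$ and $V_i=\sum_{a,r}\nu(r)w_i(a,r)$. By (2), $\sum_iV_i\le T\delta$.

**Lemma 5** *Let $0\le\gamma\le\Delta\le1/4$ and $\mu=(\frac12,\frac12-\gamma,\dots,\frac12-\gamma)$. Obtain $\mu'$ by raising the mean of an arm $i\ge2$ to $\frac12+\Delta$. If $N_i(T)\le n$ and $\sum_{j\ge2}N_j(T)\le m$ on a set $S$ of action sequences, then*
$$\Pr\nolimits_{\mu'}[S]\ge e^{-8\epsilon n\Delta}\Pr\nolimits_\mu[S]-8\Delta V_i^{3/4}n^{1/4}e^{7(n\Delta^2+m\gamma^2)}.\tag{6}$$

**Proof** Let $P_\theta(r|a)$ be the reward law when arm $i$ has mean $\theta\in[\frac12-\gamma,\frac12+\Delta]$, and let $f(\theta)$ be the probability of $S$. By (2), $\pi(a|r^{\oplus t})\ge(1-\epsilon)\pi(a|r)-v_t(a,r)$. Hence
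$$f'(\theta)=\sum_{a\in S}\sum_{t:a_t=i}\sum_{r:r_t=0}\frac{P_\theta(r|a)}{1-\theta}\big(\pi(a|r^{\oplus t})-\pi(a|r)\big)\ge-4\epsilon nf(\theta)-4B_\theta,$$
where $B_\theta=\sum_{a\in S}\sum_rP_\theta(r|a)w_i(a,r)$.

Let $\Lambda=P_\theta(r|a)/\nu(r)$, and let $\mathbb E_0$ refer to the instance with all means $\frac12$. Since $w_i\le n\pi$ on $S$, Hölder's inequality gives
$$B_\theta\le V_i^{3/4}\big(n\,\mathbb E_0[\Lambda^4\mathbb I_S]\big)^{1/4}.$$
A pull of an arm with mean $\frac12+h$ multiplies $\Lambda^4$ by $(1\pm2h)^4$. Under $\mathbb E_0$, this factor has conditional mean $1+24h^2+16h^4\le e^{25h^2}$. Dividing $\Lambda^4$ by these conditional means gives a martingale of mean one, so $\mathbb E_0[\Lambda^4\mathbb I_S]\le e^{25(n\Delta^2+m\gamma^2)}$. Integrating the differential inequality over an interval of length at most $2\Delta$ proves (6). ■

**Proof of Theorem 4** Let $c=10^{-3}$. The assumptions give $\sqrt T\delta^{3/4}\le e^{-L/4}$ and $x\le T\le e^L$.

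For a given $\mu$, choose $i\ge2$ with
$$V_i\le4T\delta/N,\qquad\mathbb E_\mu N_i(T)\le\frac4N\sum_{j\ge2}\mathbb E_\mu N_j(T).$$
Such an arm exists because fewer than $N/4$ arms violate each condition.

*Step 1: a bound of order $\min\{T,\sqrt{NTL},N/\epsilon\}$.* Take $\gamma=0$, and label the arms so that arm 1 has the most expected pulls. Put
$$\Delta=c\min\{1,\sqrt{NL/T},N/(\epsilon T)\},\qquad n=\min\{6T/N,3T/4\},\qquad S=\{N_i(T)\le n\}.$$
Since $\mathbb E_\mu N_i(T)\le2n/3$, we have $\Pr_\mu[S]\ge1/3$. Then (6) gives
$$\Pr\nolimits_{\mu'}[S]\ge\tfrac13e^{-48c}-48c\sqrt L\,e^{-L/4+42c^2L}\ge\tfrac14.$$
The regret on $\mu'$ is at least $T\Delta/16$.

*Step 2: the logarithm.* Step 1 and Fact 2 prove the theorem unless $x$ exceeds a large universal constant and $(N/\epsilon)\log x\ge\sqrt{NT}$. Assume both, and put
$$R=\frac{cN}\epsilon\log x,\qquad\gamma=\Delta=\min\Big\{\frac14,\frac{\epsilon L}{N\log x}\Big\},\qquad m=\frac{4R}\Delta,\qquad n=\frac{16R}{N\Delta}.$$
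These choices satisfy $R\Delta\le cL$, $\Delta\le L/\sqrt{NT}$ and $T\Delta\ge Nx/(4\epsilon)$. The last inequality implies $n\le T/N$.

Suppose that the regret on $\mu$ is at most $R$. By Markov's inequality, $S=\{N_i(T)\le n,\ \sum_{j\ge2}N_j(T)\le m\}$ has probability at least $1/2$. Since $L\ge\log x$ is large, (6) gives
$$\Pr\nolimits_{\mu'}[S]\ge\tfrac12x^{-128c}-32Le^{-L/4+84cL}\ge\tfrac14x^{-128c}.$$
On $S$, at least $T/2$ pulls each cost $\Delta$ or more under $\mu'$. So the regret on $\mu'$ is at least $Nx^{1-128c}/(32\epsilon)\ge R$. ■

**Remark 6** *Table privacy implies view privacy with the same parameters (Azize and Basu, 2024, Proposition 1). Theorems 2 and 4 therefore hold for table privacy too.*

## 5. A Sufficient Condition for View Privacy

All our algorithms are analyzed through the following observation.

**Lemma 7** *Suppose that for each $t$ there is a policy $\pi^t$ such that, for all $r$ and $S$,*
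$$\pi^t(S|r)\le e^\epsilon\pi^t(S|r^{\oplus t}),\qquad|\pi(S|r)-\pi^t(S|r)|\le\frac\delta{1+e^\epsilon}.$$
*Then $\pi$ is $(\epsilon,\delta)$-view private.*

**Proof** With $\delta'=\delta/(1+e^\epsilon)$, we have $\pi(S|r)\le e^\epsilon\pi^t(S|r^{\oplus t})+\delta'\le e^\epsilon\pi(S|r^{\oplus t})+(1+e^\epsilon)\delta'$. ■

The policies need to be close only on fixed reward lists. On a bandit instance they may behave very differently.

## 6. An Algorithm that Attains the Threshold

In this section $N$ and $\epsilon>0$ are fixed, and $\xi=\ell^{-1/8}$. The *noisy average* of $n$ rewards is their sum plus fresh $\mathrm{Lap}(1/\epsilon)$ noise, divided by $n$. The algorithm guesses the best arm privately and then checks the guess.

### 6.1 Checking a Guess

A *guess* consists of an arm $b$ and numbers $q$ and $(p_i)_{i\ne b}$. It is *admissible* if $0\le p_i\le q-\xi$ for all $i\ne b$, and $q\le1-\xi$.

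A *check* has a length $m\in[\ell^2,T]$ and positive weights $(\lambda_i)_{i\ne b}$ from a fixed finite set. It is either *exact*, with $D=\mathrm{kl}$, or *noisy*, with $D=d_\epsilon$. It pulls each arm $i\ne b$
$$n_i=\big\lceil(1+\xi)\lambda_i\ell/D(p_i,q)\big\rceil$$
times and gives the remaining pulls to $b$. The $m$ pulls are made **in uniformly random order**. The check passes if both conditions below hold:

- The noisy average of arm $b$ is at least $q+3\xi$.
- The average of each arm $i\ne b$ is at most $p_i$. These averages are noisy only in a noisy check.

For an admissible guess and large $T$, Pinsker's inequality gives $D(p_i,q)\ge\xi^2/2$. Thus $\sum_in_i\le\ell^{3/2}\le\xi m$.

**Lemma 8** *Let $\lambda=\sum_{i\ne b}\lambda_i$. The following hold uniformly over admissible guesses, lengths, reward lists and instances.*

*(a) On a fixed list, the check passes with probability $o(T^{-\lambda})$.*

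*(b) On a fixed list, the probability that it passes and gives a specified round to an arm other than $b$ is $o(T^{-\lambda}/m)$.*

*(c) On an instance with $\mu_i>\mu_b$, it passes with probability $o(T^{-\lambda_i})$.*

**Proof** Let $X\sim\mathrm{Bin}(n,q)$ and $p\le q$. Then $\Pr[X\le np]\le e^{-n\,\mathrm{kl}(p,q)}$, and
$$\Pr[X+\mathrm{Lap}(1/\epsilon)\le np]\le\sum_{j=0}^ne^{-n\,\mathrm{kl}(j/n,q)-\epsilon(j-np)_+}\le(n+1)e^{-nd_\epsilon(p,q)}.$$
So, with independent $\mathrm{Ber}(q)$ rewards, arm $i$ meets its condition with probability at most
$$(n_i+1)\,T^{-\lambda_i}e^{-\lambda_i\ell^{7/8}}.\tag{7}$$
The last factor absorbs every fixed power of $\ell$.

(a) Let $\bar r$ be the mean of the list over the $m$ rounds. If $\bar r<q+\xi$, the exact average of arm $b$ is below $q+2\xi$. Passing then requires noise above $\xi m/2$, which has probability $T^{-\omega(1)}$.

Otherwise, reveal the positions of the pulls of the other arms one at a time. Each carries reward 1 with conditional probability at least $(m\bar r-\sum_in_i)/m\ge q$. These rewards therefore dominate independent $\mathrm{Ber}(q)$ variables, and we may multiply the bounds (7).

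(b) The case $\bar r<q+\xi$ is as before. Otherwise, the specified round goes to arm $i$ with probability $n_i/m$. Conditionally on this, the same domination holds for the other positions. Treating the specified reward as zero increases (7) by a factor of at most $1/(1-q)\le1/\xi$. Summing over $i$ proves (b).

(c) If $\mu_b<q$, arm $b$ meets its condition with probability $T^{-\omega(1)}$, by the Hoeffding and Laplace tail bounds. Otherwise $\mu_i>q$, and (7) applies. ■

### 6.2 Guess-and-Check

**Algorithm 1** Guess-and-Check

1. **Input:** $\sigma\in[0,1]$ and $\kappa\ge0$, with $\kappa=0$ if $\sigma=1$.
2. Pull each arm $\lceil\sqrt\ell\rceil$ times in a fixed order, and compute noisy averages $\tilde\mu_i$.
3. Set $b=\arg\max_i\tilde\mu_i$, $q=\tilde\mu_b-5\xi$ and $p_i=\tilde\mu_i+2\xi$. If this guess is not admissible, go to line 7.
4. If $\sigma>0$, run a noisy check of length $\lceil\ell^2\rceil$ with all weights $\sigma$. If it fails, go to line 7.
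5. If $\sigma<1$, run an exact check of length $\lceil\max\{\ell^2,T^\sigma\}\rceil$. Use weights $1-\sigma$, and add $\kappa$ to the weight of one arm minimizing $(q-p_i)/\mathrm{kl}(p_i,q)$. If it fails, go to line 7.
6. Pull $b$ until the game ends.
7. Run a fresh copy of DP-SE until the game ends.

**Theorem 9** *Fix $N,\epsilon,\sigma,\kappa$. For all sufficiently large $T$, Algorithm 1 is $(\epsilon,T^{-(N-1+\sigma+\kappa)})$-view private, and it is $(\epsilon,0)$-view private if $\sigma=1$. On every regular instance,*
$$Reg(T)\le\big(\sigma C_\epsilon+(1-\sigma)C_0+\kappa\rho+o(1)\big)\log T.$$

**Proof (privacy part)** Let $\pi^t$ be Algorithm 1 with one change: if the exact check gives round $t$ to an arm other than $b$, that check is declared failed.

Condition on the run before round $t$ and on the order of any check containing $t$. These do not depend on $r_t$. Under $\pi^t$, the reward $r_t$ is then ignored, enters one noisy average, or is passed to DP-SE. This gives the first condition of Lemma 7.

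Run both policies with the same randomness on a fixed list. They differ only if the exact check is reached, gives round $t$ to an arm other than $b$, and passes. By Lemma 8(a) and (b), this has probability at most
$$T^{-(N-1)\sigma}\cdot o\big(T^{-(N-1)(1-\sigma)-\kappa-\sigma}\big)=o\big(T^{-(N-1+\sigma+\kappa)}\big),$$
uniformly in the list and in $t$. Lemma 7 applies. If $\sigma=1$, there is no exact check and the two policies coincide.

**(regret part)** Line 2 costs $O(\sqrt\ell)$. Call the guess *accurate* if $|\tilde\mu_i-\mu_i|\le\xi$ for every $i$. This fails with probability $e^{-\Omega(\ell^{1/4})}$.

For large $T$, an accurate guess is admissible and has $b=1$. Each mean is then on the correct side of its threshold by at least $\xi$, and each arm gets $\Omega(\ell)$ pulls in each check. So the checks pass with probability $1-o(1)$. By continuity of $\mathrm{kl}$ and $d_\epsilon$, their pulls cost at most $(\sigma C_\epsilon+(1-\sigma)C_0+\kappa\rho+o(1))\ell$.

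The remaining expected costs are small:

- With an inaccurate guess, a check of length $\lceil\ell^2\rceil$, or any check with $b=1$, costs $O(\ell^2)$. This contributes $o(1)$.
- If $\sigma>0$, a check of length $\lceil T^\sigma\rceil$ is reached with $b\ne1$ with probability $o(T^{-\sigma})$, by Lemma 8(c). This contributes $o(1)$.
- Line 6 is reached with $b\ne1$ with probability $o(1/T)$, since the weights of arm 1 sum to at least one. This contributes $o(1)$.
- Line 7 is reached with probability $o(1)$. By Fact 1, it contributes $o(\ell)$. ■

**Corollary 10** *Fix $N\ge2$ and $\epsilon,\beta>0$.*

*(a) Some family of $(\epsilon,T^{-\beta})$-view private policies has regret $(C_0+o(1))\log T$ on every regular instance if and only if $\beta\le N-1$.*

*(b) On a regular instance, let $C^*$ be the infimum of $\limsup_TReg(T)/\log T$ over consistent families with this privacy guarantee. Then*
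$$\min\{C_\epsilon,\ C_0+(\beta-N)_+\rho\}\le C^*\le U_\beta,$$
*and $C^*=U_\beta$ when $N=2$.*

**Proof** For the finitely many horizons not covered by Theorem 9, play a fixed arm. Part (a) follows from $\sigma=\kappa=0$ and Theorem 2(b). For (b), let $h=(\beta-N+1)_+$. The better of $(\sigma,\kappa)=(0,h)$ and $(\min\{1,h\},0)$ gives $U_\beta$. The lower bounds are Theorem 2(a) and (c). ■

**Remark 11** *The two slopes in $U_\beta$ are the prices of two ways to shrink $\delta$. The player can collect more evidence from the cheapest arm, at price $\rho$. It can also stay purely private at first and spread its unprotected pulls over $T^\sigma$ rounds, at price $C_\epsilon-C_0$. For two arms, nothing else does better.*

## 7. Algorithms that Attain the Minimax Regret

All implicit constants in this section are universal.

### 7.1 A Purely Private Subroutine

We combine MOSS with the doubling and forgetting used by Azize and Basu (2022). The policy DP-MOSS$(m)$ splits the pulls of each arm into batches of sizes $1,2,4,\dots$. Every index starts at $+\infty$. When an arm completes a batch of size $n$, its index becomes the noisy average of that batch plus the bonus
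$$\sqrt{h(n)/n}+2h(n)/(\epsilon n),\qquad h(n)=\max\{0,\log(m/(Nn))\}.$$
The arm with the largest index is pulled. Ties are broken by a uniformly random order drawn at the start.

**Lemma 12** *For $0<\epsilon\le1$, DP-MOSS$(m)$ is $(\epsilon,0)$-view private. Its regret in $m$ rounds is at most $m\bar\Delta$, and is also*
$$O\Big(\sqrt{Nm}+\frac N\epsilon\log\Big(e+\frac{\epsilon m\bar\Delta}N\Big)\Big).\tag{8}$$

**Proof** Each reward enters at most one noisy average, and the earlier averages and the tie order determine the next batch. This proves privacy.

*The bound $m\bar\Delta$.* Draw each arm's rewards and noise in advance. Let $I_i(n)$ be the smallest index of arm $i$ after at most $n$ pulls, with ties between arms resolved as above. Pulls are made in decreasing order of these running minima, as in Weber (1992). Thus pull $n+1$ of arm $i$ occurs in round
$$n+1+\sum_{j\ne i}\#\{n'\ge0:I_j(n')>I_i(n)\}.$$
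Under a monotone coupling of rewards, $N_i(m)$ is therefore nondecreasing in $\mu_i$ and nonincreasing in the other means. Exchanging two means shows that $\mu_i\le\mu_j$ implies $\mathbb EN_i(m)\le\mathbb EN_j(m)$. Chebyshev's sum inequality now gives the bound.

*The bound (8).* Let $Z\ge0$ be the largest amount by which an index of arm 1 falls below $\mu_1$. Integrating the Hoeffding and Laplace tails gives
$$\mathbb EZ\le\sum_{n=1,2,4,\dots}e^{-2h(n)}\Big(\frac1{\sqrt n}+\frac1{\epsilon n}\Big)=O\Big(\sqrt{\frac Nm}+\frac N{\epsilon m}\Big).$$
So the arms with $\Delta_i\le\max\{2Z,\sqrt{N/m}\}$ cost $O(\sqrt{Nm}+N/\epsilon)$ in total.

Any other arm starts a new batch only if its index exceeds $\mu_i+\Delta_i/2$. Its bonus is at most $\Delta_i/4$ once
$$n\ge n_i^*=\frac{64}{\Delta_i^2}\log\Big(e+\frac{m\Delta_i^2}N\Big)+\frac{16}{\epsilon\Delta_i}\log\Big(e+\frac{\epsilon m\Delta_i}N\Big).$$
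For such $n$, the index exceeds $\mu_i+\Delta_i/2$ with probability at most $e^{-n\Delta_i^2/32}+e^{-\epsilon n\Delta_i/8}$. Multiplying by the next batch size $2n$ and summing shows that this arm costs $O(\Delta_in_i^*)$. For $\Delta_i\ge\sqrt{N/m}$, this is $O(\sqrt{m/N}+\epsilon^{-1}\log(e+\epsilon m\Delta_i/N))$. Sum over $i$ and apply Jensen's inequality. ■

### 7.2 Test-and-Switch

The next algorithm compares DP-MOSS with uniform play. It leaves DP-MOSS once the difference is too large to be plausible on any fixed list.

**Algorithm 2** Test-and-Switch

1. Set $G=\sqrt{NT}+N/\epsilon$ and $M=G^2/(8L)$.
2. For each $m=1,2,4,\dots$ with $m\le M$, play an epoch of $m$ rounds with a fresh copy of DP-MOSS$(m)$:
   - In each round, draw a fair sign $c_t$. If $c_t=1$, let the copy act and observe the reward. Otherwise pull a uniformly random arm.
   - If $\sum_tc_tr_t\ge G$ at the end of the epoch, switch to MOSS for the rest of the game.
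3. If no switch occurred, run DP-MOSS$(T)$ until the game ends.

**Theorem 13** *For $2\le N\le T$, $0\le\epsilon\le1$ and $0\le\delta\le1/T$, some $(\epsilon,\delta)$-view private policy has regret $O(\Phi)$ on every Bernoulli instance. Hence the minimax regret is $\Theta(\Phi)$.*

**Proof** It suffices to attain each term of $\Phi$ separately. The term $T$ is trivial.

*The term $\sqrt{NTL}$.* We may assume $NL<T$, so $L=\log(1/\delta)$. Let $\lambda=\log(2NT/\delta)\le4L$ and $B=\sqrt{2T\lambda/N}+\lambda$. Play uniformly until one of the sums
$$Z_i(t)=\sum_{s\le t}(\mathbb I[a_s=i]-1/N)\,r_s$$
reaches $B$, and then switch to MOSS.

On a fixed list, Bernstein's inequality and a union bound show that the switch has probability at most $NTe^{-\lambda}=\delta/2$. Lemma 7, with uniform play as $\pi^t$, gives $(0,\delta)$-view privacy.

On an instance, each uniform round adds $\bar\Delta/N$ to $Z_1$ in expectation. If there are $\tau$ such rounds, Wald's identity gives $\bar\Delta\,\mathbb E\tau\le N(B+1)$. With Fact 2, the regret is $O(\sqrt{NTL})$.

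*The last term.* We may assume $\epsilon>0$. If $L=T$, use DP-MOSS$(T)$. Otherwise use Algorithm 2. On a fixed list, Hoeffding's inequality bounds its probability of switching by
$$\sum_{m=2^j\le M}e^{-G^2/(2m)}\le\delta^4+\delta^8+\delta^{16}+\cdots\le\delta/4.$$
The version that never switches is $(\epsilon,0)$-view private, and $1+e^\epsilon<4$. So Lemma 7 gives privacy.

By Lemma 12, an epoch costs at most $2m\bar\Delta$. Call it *long* if $m\bar\Delta\ge KG$, where $K\ge8$ is a large universal constant. We claim that a completed long epoch ends in a switch with probability at least $3/4$.

Let $Z=\sum_tc_tr_t$ and $Y=\sum_{t:c_t=1}\Delta_{a_t}$, with sums over the epoch. The increments of $Z+Y$ lie in $[-1,2]$ and have conditional mean $\bar\Delta/2$. Since $m\le T\le G^2$, Chebyshev's inequality gives
$$\Pr[Z+Y<3m\bar\Delta/8]\le256/K^2.$$
By (8) and Markov's inequality, $\Pr[Y>m\bar\Delta/4]=O((\log K)/K)$. Outside these two events, $Z\ge m\bar\Delta/8\ge G$. This proves the claim.

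The epochs that are not long cost $O(G)$ in total. The $j$-th long epoch costs $O(2^jG)$ and is reached with probability at most $4^{1-j}$. So the long epochs also cost $O(G)$, as does MOSS.

Finally, put $y=M\bar\Delta/(KG)$. At least $\log_2y-1$ long epochs precede line 3, so that line is reached with probability at most $\min\{1,4/y^2\}$. Also, $G\ge N/\epsilon$ gives $\epsilon T\bar\Delta/N\le8Kyx^2$. By (8), line 3 contributes at most
$$\min\{1,4/y^2\}\cdot O\Big(\sqrt{NT}+\frac N\epsilon\log(e+8Kyx^2)\Big)=O\Big(\sqrt{NT}+\frac N\epsilon\log(2+x)\Big).$$
Theorem 4 gives the matching lower bound. ■

## 8. Conclusions

For fixed $N$ and $\epsilon>0$, view privacy with $\delta=T^{-\beta}$ has no first-order cost on regular Bernoulli instances exactly when $\beta\le N-1$. We also found the optimal coefficient for two arms, and the minimax regret for $\epsilon\le1$ and $\delta\le1/T$. For $N\ge3$, the exact coefficient remains open when $N-1<\beta<N+(C_\epsilon-C_0)/\rho$.

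These results do not contradict the lower bound of Wang and Zhu (2024), which concerns their own definition. They show that it does not extend to view privacy. Our algorithms are meant to mark the limits of that notion, since the event they charge to $\delta$ is rare on every fixed list but can be typical on a real instance.
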